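# MINIMAL ERRORS OF WEIGHTED INTEGRATION OVER $\mathbb R^d$ WITH OSCILLATING ISOTROPIC WEIGHTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study integration of the isotropic fractional Wiener process against isotropic weights that may change sign or be complex. For $d\ge2$, Monte Carlo applied to a suitably modified weight is optimal among all algorithms up to an explicit factor, which is only logarithmic in large dimensions. For the Gaussian weight with complex variance $e^{i\theta}$, $0<\theta<\pi/2$, the usual $n^{-1/2}$ bound has a constant exponential in $d$. We determine for which sample sizes $e^{\lambda d}$ this bound can be improved exponentially. We also prove that the best rate of the normalized error that holds uniformly in $d$ is $n^{-(1/2-\theta/\pi)}$ times an explicit power of $\ln n$. For the Fresnel weight, $\theta=\pi/2$, the best uniform rate is logarithmic.

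## 1. Introduction

Monte Carlo methods are popular in high dimensions because their rate of convergence does not depend on the number of variables. Gajda, Li, Plaskota, and Wasilkowski [5] proved a result of this type for the integrals

$$I_\rho(f)=\int_{\mathbb R^d}f(\mathbf x)\rho(\mathbf x)\,d\mathbf x,\qquad \rho(\mathbf x)=\omega(\|\mathbf x\|),\tag{1}$$

where $\|\cdot\|$ is the Euclidean norm and $f$ is the isotropic fractional Wiener process with parameter $\beta\le1/2$. For nonnegative and mildly regular $\omega$, their algorithm uses $n$ points and has average error asymptotically at most

$$\frac{A(\rho)}{\sqrt n},\qquad A(\rho)=\int_{\mathbb R^d}\|\mathbf x\|^\beta|\rho(\mathbf x)|\,d\mathbf x.\tag{2}$$

Importance sampling gives the same bound for every $n$ and for complex $\rho$. For the ordinary Gaussian weight, $A(\rho)$ is comparable with the *initial error*, that is, the error of the zero algorithm. Then (2) is independent of $d$ after normalization.

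Oscillating weights behave differently. The basic example is

$$\rho_\theta(\mathbf x)=(2\pi e^{i\theta})^{-d/2}\exp\Big(-\frac{\|\mathbf x\|^2}{2e^{i\theta}}\Big),\qquad 0\le\theta\le\frac\pi2,\tag{3}$$

which leads from Gaussian to Fresnel integrals, and in infinite dimensions from Wiener to Feynman integrals [2]. Three obstacles arise when one asks how good (2) is for such weights.

1. The constant $A(\rho)$ ignores cancellation. For $0<\theta<\pi/2$ it exceeds the initial error by a factor of order $(\cos\theta)^{-d/2}$, and for $\theta=\pi/2$ it is infinite. This is an instance of the *sign problem*. The hardness result of [19] for that problem concerns computing time in certain spin models, and gives no bound on the number of function values.

2. The known sharp rates concern a fixed dimension. This applies to the isotropic Wiener measure [14, 21], to the closely related energy distance [3], and to univariate oscillatory integrals [11, 12]. Such rates do not show whether exponentially many points must be spent before convergence starts.

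3. Good quadratures may have large coefficients of varying sign, so lower bounds cannot use positivity. The Schur product technique [6, 8, 9, 20] allows arbitrary coefficients, but its basic inequality detects only their sum. The integral of $\rho_\theta$ equals one for all $\theta<\pi/2$, so this sum does not reveal the oscillation.

Our goal is to find how far (2) can be improved by arbitrary algorithms. One possible improvement is to accept a bias and apply Monte Carlo to another isotropic weight $\eta$ with smaller $A(\eta)$. Theorem 1 shows that, for $d\ge2$ and every isotropic $\rho$ with $A(\rho)<\infty$, any further gain is limited by an explicit factor. When $d$ is large, this factor is a power of a logarithm, and that power is sharp.

For the weights (3) we then compute the minimal errors, normalized by the initial error. If $0<\theta<\pi/2$, the best bound valid in all dimensions has the exact order

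$$n^{-(1/2-\theta/\pi)}\,(\ln n)^{-\beta-(1-\beta)\theta/\pi}.$$

Thus the exponential constant can be removed, but only by giving up the rate $n^{-1/2}$. For $n\approx e^{\lambda d}$ and $d\to\infty$, the bound (2) can be improved by a factor exponential in $d$ if and only if

$$\lambda<(\pi/2-\theta)\tan\theta-\ln\cos\theta .$$

For $\theta=\pi/2$ there is still a bound independent of $d$. It decays like $(\ln n)^{-\beta/2}$, and we find its asymptotic constant. All these results hold for $0<\beta<1$.

The upper bounds build on familiar ideas. Importance sampling for weighted integrals is analyzed in [15], and the balance between a bias and an $L_1$ norm is standard in nonlinear approximation [1]. Physicists filter oscillating weights [4] and continue Monte Carlo data analytically from imaginary time [7]. The exponent $1/2-\theta/\pi$ is the one suggested by the two-constants theorem for continuation of data with noise $n^{-1/2}$; see [18]. Such stability estimates, however, do not restrict algorithms that use the function values in another way.

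Our main contribution is therefore the lower bounds. They rest on Lemma 2, which controls the total variation of the smoothed radial part of any $n$-point quadrature. Its proof uses the rank argument behind [8, 20], but estimates a trace norm in place of a trace.

## 2. The algorithms

Fix $0<\beta<1$. Let $f$ be the real centered Gaussian process on $\mathbb R^d$ with continuous paths and covariance

$$K(\mathbf x,\mathbf y)=\tfrac12\big(\|\mathbf x\|^{2\beta}+\|\mathbf y\|^{2\beta}-\|\mathbf x-\mathbf y\|^{2\beta}\big).$$

We regard both weights and quadratures as complex measures $\mu$ on $\mathbb R^d\setminus\{0\}$. The origin can be omitted because $f(0)=0$. Put

$$I_\mu(f)=\int f\,d\mu,\qquad A(\mu)=\int\|\mathbf x\|^\beta\,d|\mu|,\qquad N(\mu)=\big(\mathbb E|I_\mu(f)|^2\big)^{1/2}.$$

We require only $A(\mu)<\infty$. Then $I_\mu(f)$ exists almost surely, and $N(\mu)\le A(\mu)$ by Minkowski's inequality.

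The error of an algorithm $\mathcal Q$ is $\operatorname{error}(\mathcal Q)=(\mathbb E|I_\rho(f)-\mathcal Q(f))|^2)^{1/2}$, averaged over $f$ and over any random choices made by $\mathcal Q$. Let $\operatorname{err}(n,\rho)$ be the infimum of this error over all algorithms that use at most $n$ values of $f$ at points of $\mathbb R^d$. They may be nonlinear, adaptive, and randomized. It is classical [17, Chapter 6] that

$$\operatorname{err}(n,\rho)=\inf\Big\{N(\rho-\nu):\ \nu=\sum_{j=1}^na_j\delta_{\mathbf x_j},\ a_j\in\mathbb C,\ \mathbf x_j\ne0\Big\}.\tag{4}$$

Indeed, given the random choices and the observed values, the variance of $I_\rho(f)$ equals the squared error of the best linear rule on the nodes that were used.

Our first algorithm depends on an isotropic weight $\eta$. Draw $\mathbf t_1,\dots,\mathbf t_n$ independently with density $\|\mathbf x\|^\beta|\eta(\mathbf x)|/A(\eta)$, and set

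$$\mathcal Q_n^\eta(f)=\frac{A(\eta)}n\sum_{j=1}^n\frac{\eta(\mathbf t_j)}{|\eta(\mathbf t_j)|}\,\frac{f(\mathbf t_j)}{\|\mathbf t_j\|^\beta},$$

with $\mathcal Q_n^0=0$. This is an unbiased estimator of $I_\eta(f)$, and each summand has second moment one. Hence

$$\operatorname{error}(\mathcal Q_n^\eta)^2\le N(\rho-\eta)^2+A(\eta)^2/n.\tag{5}$$

The choice $\eta=\rho$ gives (2). Optimizing over $\eta$ leads to

$$D(n,\rho)=\inf_{\eta\text{ isotropic}}\Big(N(\rho-\eta)+\frac{A(\eta)}{\sqrt n}\Big).$$

The second algorithm, $\mathcal Q_n^{\eta,h}$ with $0<h\le1$, applies $\mathcal Q_n^\eta$ to the difference $f(e^{h/2}\mathbf x)-f(\mathbf x)$. It uses $2n$ values and is unbiased for the weight

$$\eta_h(\mathbf x)=e^{-dh/2}\eta(e^{-h/2}\mathbf x)-\eta(\mathbf x).$$

The difference has variance at most $h^{2\beta}\|\mathbf x\|^{2\beta}$, so

$$\operatorname{error}(\mathcal Q_n^{\eta,h})^2\le N(\rho-\eta_h)^2+h^{2\beta}A(\eta)^2/n.\tag{6}$$

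We can now state the results.

**Theorem 1.** *There are $c,C>0$, depending only on $\beta$, with the following property. Let $d\ge2$, $n\ge1$, and let $\rho$ be a complex isotropic weight with $0<A(\rho)<\infty$. Put $\Lambda=1+\ln\big(A(\rho)/D(n,\rho)\big)$. Then*

$$c\,\Lambda^{-\beta}e^{-C\Lambda/d}\,D(n,\rho)\le\operatorname{err}(n,\rho)\le D(n,\rho).$$

For $d\ge\Lambda$ the two sides differ by $O(\Lambda^\beta)$. Section 4 shows that a gap of this order does occur.

For the weights (3), write

$$\varepsilon(n,d)=\operatorname{err}(n,\rho_\theta)/N(\rho_\theta).$$

If $\theta=\pi/2$, the integral is defined as the mean square limit for $\theta\uparrow\pi/2$. Its existence is shown in Section 3, and (4) remains valid.

**Theorem 2.** *Let $0<\theta<\pi/2$, $\alpha=1/2-\theta/\pi$, and $\gamma=\beta+(1-\beta)\theta/\pi$. There are positive $c,C,n_0$, depending only on $\beta$ and $\theta$, such that for $n\ge n_0$,*

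$$\begin{aligned}\varepsilon(n,d)&\le C\,n^{-\alpha}(\ln n)^{-\gamma}&&\text{for all }d\ge1,\\ \varepsilon(n,d)&\ge c\,n^{-\alpha}(\ln n)^{-\gamma}&&\text{for all }d\ge(\ln n)^2.\end{aligned}$$

In particular, the problem is strongly polynomially tractable, with exponent exactly $2\pi/(\pi-2\theta)$.

For exponential sample sizes we need the increasing bijection of $(0,\infty)$ given by

$$H(y)=y\arctan(1/y)+\tfrac12\ln(1+y^2).$$

**Theorem 3.** *Let $0<\theta<\pi/2$ and $\lambda^*=H(\tan\theta)=(\pi/2-\theta)\tan\theta-\ln\cos\theta$. If $(\ln n_d)/d\to\lambda\in(0,\infty)$, then*

$$\lim_{d\to\infty}\frac{\ln\varepsilon(n_d,d)^2}{d}=\begin{cases}-(\pi/2-\theta)\,H^{-1}(\lambda)&\text{if }\lambda\le\lambda^*,\\ -\lambda-\ln\cos\theta&\text{if }\lambda\ge\lambda^*.\end{cases}$$

*The second expression is the exponent given by (2). For $\lambda<\lambda^*$ the first is strictly smaller.*

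**Theorem 4.** *Let $\theta=\pi/2$. Then, as $n\to\infty$,*

$$\sup_{d\ge1}\varepsilon(n,d)^2\sim\frac1{2\,\Gamma(1-\beta)\cos(\pi\beta/2)}\Big(\frac\pi{\ln n}\Big)^\beta .$$

*The same formula holds for $\varepsilon(n,d_n)^2$ whenever $d_n/\ln n\to\infty$.*

## 3. Proofs

Positive constants $c,C$ may change from line to line. They depend only on $\beta$ and, in statements about $\rho_\theta$, also on $\theta$. We use the notation

$$p=\frac\beta2-i\tau\quad(\tau\in\mathbb R),\qquad c_\beta=\frac{\beta}{2\,\Gamma(1-\beta)},$$

and the standard formulas (see [13, Chapter 5])

$$\int_0^\infty(1-e^{-zs})\,s^{-1-\zeta}\,ds=-\Gamma(-\zeta)z^\zeta\qquad(\operatorname{Re}z>0,\ 0<\operatorname{Re}\zeta<1),\tag{7}$$

$$\Big|\frac{\Gamma(x)}{\Gamma(x+i\tau)}\Big|^2=\prod_{l\ge0}\Big(1+\frac{\tau^2}{(x+l)^2}\Big)\qquad(x\in\mathbb R\setminus\{0,-1,\dots\}).\tag{8}$$

### The radial part of the error

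The *profile* $\mu^\circ$ of $\mu$ is the image of the measure $\|\mathbf x\|^\beta\mu$ under $\mathbf x\mapsto\ln\|\mathbf x\|^2$. Its Fourier transform is

$$M_\mu(\tau)=\int_{\mathbb R}e^{-i\tau v}\,d\mu^\circ(v)=\int\|\mathbf x\|^{2p}\,d\mu(\mathbf x).$$

Clearly $|M_\mu|\le A(\mu)$ and $M_{\eta_h}=(e^{hp}-1)M_\eta$. Every function in $L_1(\mathbb R)$ is the profile of a unique isotropic weight $\eta$, and $A(\eta)=\|\eta^\circ\|_1$.

The Carlson–Beurling inequality states that an absolutely continuous $g$ with $g,g'\in L_2(\mathbb R)$ is the Fourier transform of a function $\check g$ with

$$\|\check g\|_1\le\big(\|g\|_2\,\|g'\|_2\big)^{1/2}.\tag{9}$$

For $\operatorname{Re}z>0$, let $G_z(\mathbf x)=(2\pi z)^{-d/2}e^{-\|\mathbf x\|^2/(2z)}$. With $\xi$ a standard normal vector in $\mathbb R^d$, put

$$m(\tau)=\mathbb E\|\xi\|^{2p}=\frac{2^p\,\Gamma(d/2+p)}{\Gamma(d/2)},\qquad\sigma^2=\mathbb E\|\xi\|^{2\beta}.$$

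Then $M_{G_z}=z^pm$. Moreover $c\le m(0)\le\sigma\le Cm(0)$, where the last inequality holds because $\sigma/m(0)\to1$ as $d\to\infty$.

**Lemma 1.** *If $A(\mu)<\infty$, then*

$$N(\mu)^2\ge\int_{\mathbb R}|M_\mu(\tau)|^2w(\tau)\,d\tau,\qquad w(\tau)=\frac{c_\beta\sigma^2}{2\pi}\,\frac{|\Gamma(-p)|^2}{|m(\tau)|^2},$$

*with equality if $\mu$ is rotation invariant.*

*Proof.* Averaging $\mu$ over rotations preserves $M_\mu$ and does not increase $N(\mu)$. So it suffices to prove the equality.

Let $X(v)$ be $e^{-\beta v/2}$ times the mean of $f$ over the sphere of radius $e^{v/2}$. For $\beta=1/2$ this is a rescaling of Lévy's process of spherical means; see [10]. By homogeneity of $K$, the process $X$ is stationary, and it is mean square continuous. Let $W$ be its spectral measure. For rotation invariant $\mu,\mu'$ we have $I_\mu(f)=\int X\,d\mu^\circ$, and therefore

$$\mathbb E\,I_\mu(f)\overline{I_{\mu'}(f)}=\int M_\mu\overline{M_{\mu'}}\,dW.$$

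Take $\mu=G_t$ with $t>0$, and $\mu'=G_1$. By (7) and Plancherel's theorem in the variable $\ln s$,

$$\begin{aligned}\int t^p|m|^2\,dW&=\frac{\sigma^2}2\big(t^\beta+1-(t+1)^\beta\big)\\&=c_\beta\sigma^2\int_0^\infty(1-e^{-ts})(1-e^{-s})\frac{ds}{s^{1+\beta}}=\frac{c_\beta\sigma^2}{2\pi}\int t^p|\Gamma(-p)|^2\,d\tau .\end{aligned}$$

Since $m$ has no zeros, uniqueness of Fourier transforms gives $dW=w\,d\tau$. $\square$

For $\rho_\theta$ with $\theta<\pi/2$ we have

$$|M_{\rho_\theta}(\tau)|=e^{\theta\tau}|m(\tau)|,\qquad A(\rho_\theta)=(\cos\theta)^{-(d+\beta)/2}m(0).\tag{10}$$

Put $U=|M_{\rho_\theta}|^2w$. The function $U/\sigma^2$ does not depend on $d$, and Stirling's formula gives

$$\frac{U(\tau)}{\sigma^2}=\frac{c_\beta}{2\pi}|\Gamma(-p)|^2e^{2\theta\tau}\sim c_\beta\,\tau^{-1-\beta}e^{-(\pi-2\theta)\tau}\qquad(\tau\to+\infty).\tag{11}$$

Using (7) and Plancherel's theorem again,

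$$N(\rho_\theta)^2=c_\beta\sigma^2\int_0^\infty\big|1-e^{-se^{i\theta}}\big|^2\frac{ds}{s^{1+\beta}}=\sigma^2\Big(\cos\beta\theta-\tfrac12(2\cos\theta)^\beta\Big).\tag{12}$$

The function $|\Gamma(-p)|^2\max(1,e^{\pi\tau})$ is integrable. By Lemma 1 and dominated convergence, $I_{\rho_\theta}(f)$ therefore converges in mean square as $\theta\uparrow\pi/2$. In the limit, (11) and (12) remain true, and Lemma 1 applies to $\rho_{\pi/2}-\mu$ with $M_{\rho_{\pi/2}}=e^{i\pi p/2}m$.

We also need the size of $q(\tau)=|m(\tau)|^2/m(0)^2$. By (8),

$$-\ln q(\tau)=\sum_{l\ge0}\ln\Big(1+\frac{\tau^2}{(l+(d+\beta)/2)^2}\Big).$$

Hence $q$ decreases in $|\tau|$. We bound each logarithm by using $\ln(1+x)\le x$, or compare the sum with $\int_{d/2}^\infty\ln(1+\tau^2/x^2)\,dx$. This gives, respectively,

$$e^{-6\tau^2/d}\le q(\tau)\le1,\qquad\big|\ln q(\tau)+d\,J(2\tau/d)\big|\le\ln(1+4\tau^2/d^2),\tag{13}$$

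where $J(y)=y\arctan y-\frac12\ln(1+y^2)$. Note that $J'(y)=\arctan y$ and $H(y)=\pi y/2-J(y)$.

### An inequality for quadratures with $n$ nodes

Write $S=\|\mathbf x\|^2+\|\mathbf y\|^2$. Apply (7) to the three terms of $K$ and expand $e^{2s\,\mathbf x\cdot\mathbf y}$ in its power series. We obtain $K=\sum_{j\ge0}K_j$, where

$$K_0(\mathbf x,\mathbf y)=c_\beta\int_0^\infty(1-e^{-s\|\mathbf x\|^2})(1-e^{-s\|\mathbf y\|^2})\frac{ds}{s^{1+\beta}}$$

and, for $j\ge1$,

$$K_j(\mathbf x,\mathbf y)=c_\beta\int_0^\infty e^{-sS}\frac{(2s\,\mathbf x\cdot\mathbf y)^j}{j!}\frac{ds}{s^{1+\beta}}=c_\beta\frac{\Gamma(j-\beta)}{j!}\,S^{\beta-j}(2\,\mathbf x\cdot\mathbf y)^j.\tag{14}$$

All these kernels are positive semidefinite, so $\sum_j|K_j(\mathbf x,\mathbf y)|\le\|\mathbf x\|^\beta\|\mathbf y\|^\beta$. For $k\ge1$ we may thus define a seminorm $N_k\le N$ by

$$N_k(\mu)^2=\sum_{j\ge2k}\iint K_j\,d\mu\,d\bar\mu .$$

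Let $V_T$ be the continuous function that equals $1$ on $[-T,T]$, vanishes outside $[-2T,2T]$, and is linear on the two remaining intervals.

**Lemma 2.** *Let $\nu=\sum_{j=1}^na_j\delta_{\mathbf x_j}$, let $T\ge1$, and let $k\ge8T^2$ be an integer. There is an isotropic weight $\eta$ such that*

$$M_\eta=V_TM_\nu\qquad\text{and}\qquad A(\eta)\le Ck^{\beta/2}\sqrt n\,N_k(\nu).$$

*In particular,*

$$\max_{|\tau|\le T}|M_\nu(\tau)|\le Ck^{\beta/2}\sqrt n\,N_k(\nu).\tag{15}$$

*Proof.* In the Hilbert space

$$\bigoplus_{l=k}^{2k-1}L_2\big((0,\infty),\,s^{-1-\beta/2}ds;\ (\mathbb C^d)^{\otimes l}\big)$$

consider the vectors

$$\Phi_{\mathbf x}(l,s)=e^{-s\|\mathbf x\|^2}\frac{(2s)^{l/2}}{\sqrt{l!}}\,\mathbf x^{\otimes l}.$$

Put $b_l=\Gamma(l-\beta/2)/l!$, which is of exact order $k^{-1-\beta/2}$ for $k\le l<2k$. Then

$$\langle\Phi_{\mathbf x},\Phi_{\mathbf y}\rangle=\sum_{l=k}^{2k-1}b_l\,S^{\beta/2-l}(2\,\mathbf x\cdot\mathbf y)^l.$$

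The square of this kernel is a combination of the kernels $S^{\beta-j}(2\,\mathbf x\cdot\mathbf y)^j$, $2k\le j\le4k-2$, with nonnegative coefficients at most $Ck^{-1-\beta}$. The corresponding coefficients in (14) are at least $ck^{-1-\beta}$. Hence the operator $R=\sum_ja_j\langle\cdot,\Phi_{\mathbf x_j}\rangle\Phi_{\mathbf x_j}$ has Hilbert–Schmidt norm satisfying

$$\|R\|_{\rm HS}^2=\iint\langle\Phi_{\mathbf x},\Phi_{\mathbf y}\rangle^2\,d\nu\,d\bar\nu\le CN_k(\nu)^2.$$

As $R$ has rank at most $n$, its trace norm is at most $\sqrt n\,\|R\|_{\rm HS}$. For every operator $B$ of norm at most one it follows that

$$|\operatorname{tr}(BR)|\le C\sqrt n\,N_k(\nu).\tag{16}$$

If $B$ is multiplication by a scalar function $B(l,s)$, then

$$\operatorname{tr}(BR)=\sum_{l=k}^{2k-1}\int_0^\infty B(l,s)F_l(s)\frac{ds}{s^{1+\beta/2}},\qquad F_l(s)=\sum_{j=1}^na_j\,e^{-2s\|\mathbf x_j\|^2}\frac{(2s\|\mathbf x_j\|^2)^l}{l!}.$$

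Choose $B(l,s)$ of modulus one with $B(l,s)F_l(s)=|F_l(s)|$, and substitute $2s=e^{-v}$. Then (16) becomes

$$2^{\beta/2}\sum_{l=k}^{2k-1}b_l\,\|\nu^\circ*\varphi_l\|_1\le C\sqrt n\,N_k(\nu),\qquad\varphi_l(v)=\frac{\exp\big(-(l-\beta/2)v-e^{-v}\big)}{\Gamma(l-\beta/2)}.$$

Since $\sum_lb_l\ge ck^{-\beta/2}$, there is an $l$ with

$$\|\nu^\circ*\varphi_l\|_1\le Ck^{\beta/2}\sqrt n\,N_k(\nu).\tag{17}$$

It remains to undo the convolution on $[-2T,2T]$. The function $\varphi_l$ is the density of $-\ln Y$, where $Y$ has the gamma distribution with shape $l-\beta/2$. Its variance is $\sum_{j\ge0}(l-\beta/2+j)^{-2}\le2/k$. Let $\varphi$ be the translate of $\varphi_l$ with mean zero. For $|\tau|\le2T$,

$$|1-\hat\varphi(\tau)|\le\frac{\tau^2}k\le\frac12,\qquad|\hat\varphi'(\tau)|\le\frac{2|\tau|}k\le\frac1{2T}.$$

Consequently $g=V_T/\hat\varphi$ is supported in $[-2T,2T]$ and satisfies $|g|\le2$ and $|g'|\le4/T$. By (9), $\|\check g\|_1\le\sqrt{32}$. In view of (17), the weight with profile $\nu^\circ*\varphi*\check g$ has the required properties. $\square$

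To turn Lemma 2 into an error bound, we show that the weight itself is small in the seminorm $N_k$.

**Lemma 3.** *Let $k\ge1$.*

(a) *If $d\ge2$ and $\rho$ is isotropic, then $N_k(\rho)\le Ck^{-\beta/2}(1+2k/d)^{-(d-1)/4}A(\rho)$.*

(b) *If $d\ge1$, $0<\theta<\pi/2$, and $s_0\ge1$, then*

$$N_k(\rho_\theta)^2\le C\Big(\big(1+s_0^{-1}\cos\theta\big)^{1-k}+\big(1+4s_0\cos\theta\big)^{-d/2}\Big).$$

*Proof.* (a) By homogeneity and Minkowski's inequality, it is enough to treat the uniform distribution on the unit sphere. On that sphere, (14) gives $\sum_{j\ge2k}|K_j(\mathbf x,\mathbf y)|\le Ck^{-\beta}(\mathbf x\cdot\mathbf y)^{2k}$. The mean of $(\mathbf x\cdot\mathbf y)^{2k}$ is

$$\prod_{j=0}^{k-1}\frac{2j+1}{2j+d}\le\exp\Big(-\sum_{j=0}^{k-1}\frac{d-1}{2j+d}\Big)\le\Big(1+\frac{2k}d\Big)^{-(d-1)/2}.$$

(b) Put

$$E_j(s)=\iint e^{-sS}\frac{(2s\,\mathbf x\cdot\mathbf y)^j}{j!}\,\rho_\theta(\mathbf x)\overline{\rho_\theta(\mathbf y)}\,d\mathbf x\,d\mathbf y\ge0.$$

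If $0<2rs<2s+\cos\theta$, we may sum under the integral sign. Evaluating the resulting absolutely convergent Gaussian integral gives

$$\sum_{j\ge0}r^jE_j(s)=\big(1+4s\cos\theta+4s^2(1-r^2)\big)^{-d/2}.$$

Both $r=(1+s^{-1}\cos\theta)^{1/2}$ and $r=1$ are admissible. They yield

$$\sum_{j\ge2k}E_j(s)\le\min\Big\{\big(1+s^{-1}\cos\theta\big)^{-k},\ \big(1+4s\cos\theta\big)^{-d/2}\Big\}.$$

For $s\le s_0$, the first bound is at most $(1+s_0^{-1}\cos\theta)^{1-k}\,s/(s+\cos\theta)$. For $s\ge s_0$, the second is at most its value at $s_0$. Integration against $c_\beta s^{-1-\beta}ds$ completes the proof. $\square$

### Proof of Theorem 1

The upper bound follows from (5). Write $A=A(\rho)$ and $D=D(n,\rho)$. We have $N(\rho)/\sqrt n\le D\le A$, and $N(\rho)>0$ by Lemma 1. Thus $1\le\Lambda<\infty$.

We first estimate the tail of $w$. Let $L=\lfloor d/2\rfloor$, so that $d/3\le L\le d$. Apply (8) to both gamma functions in $w$. Since $l+(d+\beta)/2\ge l+L-\beta/2>0$, the $l$th factor coming from $m$ is at most the $(l+L)$th factor coming from $\Gamma(-p)$. As $w(0)\le C$, we get

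$$w(\tau)\le C\prod_{l=0}^{L-1}\Big(1+\frac{\tau^2}{(l-\beta/2)^2}\Big)^{-1}\le\frac C{P(\tau)},\qquad P(\tau)=\prod_{l=1}^L\Big(1+\frac{\tau^2}{l^2}\Big).$$

For an integer $T\ge1$ we have $P(T)\ge(1+T/L)^{L/2}$. Indeed, if $T\ge L$, each factor is at least $1+T/L$, and if $T<L$, then $P(T)\ge2^T\ge e^{T/2}$. Therefore

$$\int_{|\tau|>T}w\,d\tau\le CP(T)^{-1/4}\int_{\mathbb R}\frac{d\tau}{(1+\tau^2)^{3/4}}\le C(1+T/d)^{-d/24}.\tag{18}$$

Now let $\nu$ be any $n$-point rule, and let $\delta=N(\rho-\nu)$ be its error. Take $\eta$ from Lemma 2 with $k=8T^2$. Since

$$M_\rho-M_\eta=V_T(M_\rho-M_\nu)+(1-V_T)M_\rho,$$

Lemma 1 and (18) give

$$N(\rho-\eta)\le\delta+CA(1+T/d)^{-d/48}.$$

Also $N_k(\nu)\le\delta+N_k(\rho)$, so Lemmas 2 and 3(a) give

$$A(\eta)/\sqrt n\le CT^\beta\delta+CA(1+T/d)^{-d/8}.$$

Adding these estimates, we find a constant $C_1\ge1$ such that

$$D\le C_1T^\beta\delta+C_1A(1+T/d)^{-d/48}.$$

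Choose $T=\lceil d(e^{C_2\Lambda/d}-1)\rceil$ with $C_2=48(1+\ln(2C_1))$. The last term is then at most $Ae^{-\Lambda}/2\le D/2$. Hence $\delta\ge D/(2C_1T^\beta)$. Since $T\le2C_2\Lambda e^{C_2\Lambda/d}$, the theorem follows from (4). $\square$

### Two estimates for the Gaussian weights

Theorems 2–4 share the following upper and lower bounds.

Let $0<\theta\le\pi/2$, $T\ge2$, and $h=1/T$. Let $\chi_T$ equal $1$ on $(-\infty,T]$, vanish on $[T+1,\infty)$, and be linear in between. Put

$$g(\tau)=\frac{e^{i\theta p}\,\chi_T(\tau)}{e^{hp}-1}.$$

The denominator has modulus at least $\beta/(2T)$ everywhere, and at least $\sin\frac12$ on $[T/2,T+1]$. Its derivative has modulus at most $2/T$. So $|g|+|g'|$ is bounded by $Ce^{\theta\tau}$ on $[T/2,T+1]$ and by $CTe^{\theta\tau}$ on $(-\infty,T/2]$. By (9),

$$\|\check g\|_1\le C\big(e^{\theta T}+Te^{\theta T/2}\big)\le Ce^{\theta T}.$$

Let $\eta$ have the profile $G_1^\circ*\check g$. This weight is a complex mixture of the ordinary Gaussian weights $G_t$, $t>0$. It satisfies $A(\eta)\le C\sigma e^{\theta T}$ and $M_{\eta_h}=\chi_TM_{\rho_\theta}$. Lemma 1 and (6), used with $\lfloor n/2\rfloor$ pairs of points, show that for all $n\ge2$ and $d\ge1$,

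$$\operatorname{err}(n,\rho_\theta)^2\le\int_T^\infty U(\tau)\,d\tau+C\sigma^2\,\frac{T^{-2\beta}e^{2\theta T}}n.\tag{19}$$

For the lower bound, let $0<\theta<\pi/2$, $T\ge2$, and $k\ge8T^2$. Consider an $n$-point rule $\nu$ with error $\delta$. If $|M_\nu|\le\frac12|M_{\rho_\theta}|$ throughout $[T-1,T]$, then Lemma 1 and (11) give

$$\delta^2\ge\frac14\int_{T-1}^TU(\tau)\,d\tau\ge c\sigma^2T^{-1-\beta}e^{-(\pi-2\theta)T}.$$

Otherwise, (10) shows that $|M_\nu(\tau)|\ge c\sigma e^{\theta T}q(T)^{1/2}$ at some point of that interval. Then, by (15),

$$\delta+N_k(\rho_\theta)\ge N_k(\nu)\ge c\sigma k^{-\beta/2}n^{-1/2}e^{\theta T}q(T)^{1/2}.$$

Combining the two cases with (4), (12), and $\sigma\ge c$, we obtain

$$\varepsilon(n,d)\ge c\min\Big\{\frac{e^{-(\pi/2-\theta)T}}{T^{(1+\beta)/2}},\ \frac{e^{\theta T}q(T)^{1/2}}{k^{\beta/2}\sqrt n}\Big\}-CN_k(\rho_\theta).\tag{20}$$

### Proof of Theorem 2

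For large $n$, define $T$ by $n=T^{1-\beta}e^{\pi T}$. Then $T\sim(\ln n)/\pi$, and

$$\frac{e^{-(\pi/2-\theta)T}}{T^{(1+\beta)/2}}=\frac{e^{\theta T}}{T^\beta\sqrt n}=n^{-\alpha}T^{-\gamma}.\tag{21}$$

The upper bound follows from (19), (11), and (12).

For the lower bound, take $k=\lceil8T^2\rceil$ in (20). Since $d\ge(\ln n)^2\ge T^2$, formula (13) gives $q(T)\ge e^{-6}$. Both terms in the minimum are therefore of order (21). Lemma 3(b) with $s_0=1$ gives $N_k(\rho_\theta)\le Ce^{-cT^2}$, which is negligible compared with (21). $\square$

### Proof of Theorem 3

The function $\theta y-J(y)$ increases strictly on $[0,\tan\theta]$, from $0$ to $-\ln\cos\theta$. Fix

$$y=\min\{\tan\theta,\ H^{-1}(\lambda)\},\qquad T=yd/2.$$

Then $H(y)\le\lambda$, and

$$\theta y-J(y)-\lambda=-(\pi/2-\theta)y+H(y)-\lambda.\tag{22}$$

In both cases of the theorem, (22) equals the asserted limit. If $\lambda<\lambda^*$, then $y<\tan\theta$, so this limit is strictly below $-\lambda-\ln\cos\theta$.

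For large $d$, use (20) with $k=d^3$. By Lemma 3(b) with $s_0=d$, the term $N_k(\rho_\theta)$ decays faster than any exponential in $d$. By (13), the squares of the two terms in the minimum are

$$e^{-(\pi/2-\theta)yd+o(d)}\qquad\text{and}\qquad e^{(\theta y-J(y)-\lambda)d+o(d)}.$$

By (22), the second exponent does not exceed the first. This proves the lower bound.

If $\lambda\ge\lambda^*$, the upper bound follows from (2), (10), and (12). Let $\lambda<\lambda^*$. By (10), (13), and the monotonicity noted above,

$$|M_{\rho_\theta}(\tau)|^2\le\sigma^2e^{(\theta y-J(y))d+o(d)}\qquad\text{uniformly for }0\le\tau\le T+1,$$

while $|M_{\rho_\theta}(\tau)|\le\sigma e^{\theta\tau}$ for $\tau<0$. We also have $|M'_{\rho_\theta}|\le C(d+|\tau|)|M_{\rho_\theta}|$, because $|\Gamma'(\zeta)/\Gamma(\zeta)|\le C|\zeta|$ for $\operatorname{Re}\zeta\ge1/2$. By (9), there is an isotropic weight $\eta$ with $M_\eta=\chi_TM_{\rho_\theta}$ and

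$$A(\eta)^2\le\sigma^2e^{(\theta y-J(y))d+o(d)}.$$

Lemma 1 and (11) give $N(\rho_\theta-\eta)^2\le C\sigma^2e^{-(\pi/2-\theta)yd}$. Since now $H(y)=\lambda$, the upper bound follows from (5) and (22). $\square$

### Proof of Theorem 4

Put $T_0=(\ln n)/\pi$. By (11) with $\theta=\pi/2$,

$$\int_T^\infty U(\tau)\,d\tau\sim\frac{\sigma^2\,T^{-\beta}}{2\,\Gamma(1-\beta)}\qquad(T\to\infty),\tag{23}$$

uniformly in $d$. For $T=T_0$, the second term of (19) is $O(\sigma^2T_0^{-2\beta})$. As $N(\rho_{\pi/2})^2=\sigma^2\cos(\pi\beta/2)$, this proves the upper bound uniformly in $d$.

Now let $d=d_n$ with $d_n/\ln n\to\infty$, and fix $1<t_1<t_2$. It suffices to consider rules $\nu$ whose error $\delta$ is at most the initial error. For these, $N_k(\nu)\le N(\nu)\le2\sigma$. Apply (15) with $T=t_2T_0$ and $k=\lceil8T^2\rceil$. Together with (13), it shows that on $[t_1T_0,t_2T_0]$,

$$|M_\nu|\le C\sigma(t_2T_0)^\beta e^{\pi T_0/2},\qquad|M_{\rho_{\pi/2}}|\ge c\sigma\exp\Big(\frac{\pi t_1T_0}2-\frac{3t_2^2T_0^2}d\Big).$$

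Since $T_0/d\to0$, the ratio $M_\nu/M_{\rho_{\pi/2}}$ tends to zero on this interval, uniformly in $\tau$ and $\nu$. By Lemma 1 and (23),

$$\delta^2\ge(1-o(1))\int_{t_1T_0}^{t_2T_0}U(\tau)\,d\tau=\big(t_1^{-\beta}-t_2^{-\beta}-o(1)\big)\frac{\sigma^2\,T_0^{-\beta}}{2\,\Gamma(1-\beta)}.$$

Letting $t_1\downarrow1$ and $t_2\to\infty$ finishes the proof. $\square$

## 4. Examples

We first show that the power of $\Lambda$ in Theorem 1 cannot be improved. For large $T$, let $\rho$ be the isotropic weight with

$$M_\rho(\tau)=\max\{0,\,1-|\tau-T|\},$$

and let $n=2\lceil e^{4T}\rceil$. The profile of $\rho$ is a modulated Fejér kernel, so $A(\rho)=1$. If $A(\eta)\le1/4$, then $|M_\rho-M_\eta|\ge1/4$ for $|\tau-T|\le1/2$. Since $|m|\le\sigma$, Lemma 1 then gives

$$N(\rho-\eta)^2\ge cT^{-1-\beta}e^{-\pi T}\ge1/n.$$

Hence $\frac14n^{-1/2}\le D(n,\rho)\le n^{-1/2}$, and $\Lambda\sim2T$.

On the other hand, take $h=1/T$ and $M_\eta=M_\rho/(e^{hp}-1)$. Then $\eta_h=\rho$, and $A(\eta)\le C$ by (9). So (6) yields

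$$\operatorname{err}(n,\rho)\le C\Lambda^{-\beta}D(n,\rho).$$

For $d\ge T$ this matches the lower bound of Theorem 1 up to a constant.

Next, complex values are not essential. *Theorems 2 and 3 also give the normalized minimal errors for the real weights*

$$e^{-a\|\mathbf x\|^2}\cos\big(b\|\mathbf x\|^2+\phi\big),\qquad a,b>0,\quad\theta=\arctan(b/a),$$

*uniformly in the phase $\phi$.* Indeed, dilating a weight or multiplying it by a constant does not change the normalized error. So we may take $\rho=\operatorname{Re}(\zeta\rho_\theta)$ with $|\zeta|=1$. Then

$$|M_\rho(\tau)|\ge|m(\tau)\sinh\theta\tau|,\qquad N(\rho)\le N(\rho_\theta),\qquad N_k(\rho)\le N_k(\rho_\theta).$$

It follows that $c\sigma\le N(\rho)\le\sigma$ and that $|M_\rho|\ge c|M_{\rho_\theta}|$ on $[1,\infty)$. The proof of (20) therefore applies to $\rho$. For the upper bounds, replace each algorithm $\mathcal Q$ by $\operatorname{Re}(\zeta\mathcal Q)$.

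The table evaluates the formulas of Theorems 2 and 3. For $n=e^{\lambda d}$ and large $d$, the bound (2) drops below the initial error once $\lambda$ exceeds $-\ln\cos\theta$. It has the optimal exponential order once $\lambda$ reaches $\lambda^*$.

| $\theta$ | uniform rate $\alpha$ | tractability exponent | $-\ln\cos\theta$ | $\lambda^*$ |
|---|---|---|---|---|
| $\pi/6$ | $1/3$ | $3$ | $0.144$ | $0.748$ |
| $\pi/4$ | $1/4$ | $4$ | $0.347$ | $1.132$ |
| $\pi/3$ | $1/6$ | $6$ | $0.693$ | $1.600$ |

For instance, let $\beta=1/2$ and $\rho(\mathbf x)=e^{-\|\mathbf x\|^2}\cos\|\mathbf x\|^2$. Then (2) gives no information until $n$ is about $2^{d/2}$. In contrast, the normalized minimal error is $O\big(n^{-1/4}(\ln n)^{-5/8}\big)$ in all dimensions at once, and this order cannot be improved. For the Fresnel weight and the same $\beta$, Theorem 4 reads $\sup_d\varepsilon(n,d)\sim(2\ln n)^{-1/4}$.
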